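# Two Thresholds and One Ball: A Short Proof of Finite-Sample Recovery for CARE

Claude

*Autonomous unpublished manuscript*

## Abstract

CARE aggregates LLM judges by splitting their sample precision matrix into sparse and low-rank parts and taking the eigenvectors of the low-rank part. Its main guarantee is that these eigenvectors converge to the latent directions at rate $n^{-1/2}$. The published proof imports the consistency theorem of Chandrasekaran, Parrilo and Willsky. We give a direct proof of about one page. A scalar inequality controls eigenvalue thresholding, and convexity then confines every minimizer to a small ball. The proof needs no dual certificate, moving tangent space or fixed-point theorem. Its constants are explicit, and we show that the two factors hidden in the original $O(\cdot)$ cannot be dropped.

## 1 Introduction

Zhao et al. [1] model judge scores as a Gaussian graphical model whose latent variables are true quality and several confounders. Their estimator, CARE, recovers the directions along which these variables act on the judges. We take their finite-sample guarantee [1, Theorem D.5] as the main theorem. It is also the first theorem in the body of the later version [2].

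The proof in [1] is brief because it cites [3, Theorem 4.1] for the error of the low-rank estimate, and that result contains the difficulty. Its proof solves auxiliary constrained programs, tracks how tangent spaces of the rank variety turn, and verifies dual feasibility. It also concerns a penalized likelihood, whereas CARE uses a squared loss. The closest analysis of the squared loss, by Luo [4], adapts the same method.

**Our Contributions.** We (i) prove the guarantee for the program that CARE solves, using from outside only Weyl's inequality and the standard bound on Gaussian singular values; (ii) dispense with the Fisher-information condition of [3] and its lower bound on the nonzero sparse entries; and (iii) make explicit the dependence on the number of judges and on the smallest latent eigenvalue, and show that no estimator avoids either.

## 2 The Argument: Trapping the Minimizers in a Ball

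**Motivation.** The CARE objective has no closed-form minimizer. Once either component is fixed, however, the best choice of the other is a soft thresholding. We use only these two formulas and convexity.

**Latent-factor model.** The precision matrix of the $p$ judges is $\Theta=S^*-L^*$, where $S^*$ is sparse and $L^*\succeq0$ has rank $h$. Given the sample precision matrix $\hat\Theta$, CARE [1, Algorithm 2] minimizes

$$F(S,L)=\tfrac12\|\hat\Theta-S+L\|_F^2+\gamma_n\big(\|S\|_1+\tau\|L\|_*\big)\tag{1}$$

over symmetric $S,L$, and returns the top $h$ eigenvectors of the minimizing $\hat L$. We follow [2] for the sign of $L$, which does not affect the penalty.

**Proof idea.** Restrict $S$ to a spectral-norm ball near $S^*$. For any such $S$, the best $L$ is close to $L^*$ in every entry. For that $L$, the best $S$ has no false edges, and so it lies strictly inside the ball. The restriction is therefore inactive, and by convexity the ball contains every global minimizer.

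**Theoretical guarantees.** Theorem C.3 is the recovery bound. Corollary C.4 sharpens it for sparse graphs. Proposition C.5 is a lower bound, which serves only to interpret the constants.

## 3 Conclusion

Finite-sample recovery for CARE follows from one eigenvalue thresholding, one entrywise thresholding and convexity. The argument is specific to the squared loss (1). We do not reprove the likelihood theorem of [3] or treat the tensor variant of CARE.

## References

[1] J. Zhao, C. Shin, T.-H. Huang, S. S. S. Namburi GNVV, and F. Sala. From many voices to one: Statistically principled aggregation of LLM judges. 2025.

[2] J. Zhao, C. Shin, T.-H. Huang, S. S. S. Namburi GNVV, and F. Sala. CARE: Confounder-aware aggregation for reliable LLM evaluation. arXiv:2603.00039, 2026.

[3] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40(4):1935–1967, 2012.

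[4] X. Luo. Recovering model structures from large low rank and sparse covariance matrix estimation. arXiv:1111.1133, 2011.

[5] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21(2), 2011.

[6] D. Hsu, S. M. Kakade, and T. Zhang. Robust matrix decomposition with outliers. arXiv:1011.1518, 2010.

[7] A. Agarwal, S. N. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 40(2), 2012.

[8] Z. Ren and H. H. Zhou. Discussion: Latent variable graphical model selection via convex optimization. arXiv:1211.0813, 2012.

[9] C. Peng and X. Shen. Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010, 2026.

[10] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. arXiv:1410.7660, 2014.

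[11] J.-F. Cai, E. J. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4), 2010.

[12] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5), 2011.

[13] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

[14] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[15] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

Appendix A lists the notation and Appendix B reviews earlier work. Appendix C gives the formal statements, followed by all proofs.

# A Glossary

| Symbol | Definition |
|---|---|
| $n,\ p,\ h$ | Numbers of samples, judges and latent variables |
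| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_*,\ \Vert\cdot\Vert_F$ | Spectral, nuclear and Frobenius norms |
| $\Vert\cdot\Vert_\infty,\ \Vert\cdot\Vert_1$ | Maximum and sum of the absolute entries |
| $\lambda_i,\ u_i$ | Nonzero eigenvalues of $L^*$ and their unit eigenvectors |
| $\Pi$ | Orthogonal projector onto $\ker L^*$ |
| $\phi_t(x)$ | Soft threshold $\operatorname{sign}(x)\max\{\lvert x\rvert-t,0\}$ |
| $\phi_t[M],\ \phi_t(M)$ | $\phi_t$ applied to the entries, respectively the eigenvalues, of a symmetric $M$ |

# B Related Work

## B.1 Convex Sparse + Low-Rank Decomposition

The incoherence constants used below come from [5], and [3] applies them to latent-variable models. Luo [4, Theorem 1] studies (1) with a sample covariance as input, under the same range of $\tau$ as ours. That theorem gives a spectral-norm bound, treats entrywise noise more finely than we do, and also recovers signs when the sparse entries are large enough.

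Hsu, Kakade and Zhang [6] analyze (1) with a dual certificate and obtain nuclear-norm bounds that grow with the rank. Agarwal, Negahban and Wainwright [7] obtain Frobenius bounds after adding a constraint on $\|L\|_\infty$. Ren and Zhou [8] reach the scale $\sqrt{p/n}$ with a different estimator. The recent likelihood analysis of Peng and Shen [9] uses a primal–dual witness, a chart of the rank variety and Brouwer's theorem.

## B.2 Thresholding Arguments

Netrapalli et al. [10] analyze a nonconvex algorithm that alternates hard thresholdings. They show that small entrywise error in the low-rank part keeps the sparse part on its true support, which in turn keeps the low-rank error small. We borrow this idea.

The formula for the nuclear-norm step is in [11], and the spectral bound in Lemma C.6 is standard; see [12]. Our eigenvector step is the argument of [13], reproduced for completeness. Passing from an interior constrained minimizer to a global one is a standard use of convexity.

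## B.3 Our Contribution in Context

We apply the idea of [10] directly to the minimizers of the convex program. The required entrywise bound comes from the inequality $\phi_b(M)\preceq M^2/\lambda_h$ in Lemma C.6, which replaces the curvature analysis of [3]. We know of no earlier use of this inequality for that purpose.

# C Theory

Section C.1 fixes the model and Section C.2 states the bound. Section C.3 compares it with the statement in [1]. Section C.4 contains the proofs.

## C.1 Model and Notation

The judges $J\in\mathbb R^p$ and latent variables $H\in\mathbb R^h$ are centered and jointly Gaussian with precision matrix $K\succ0$. The judges have covariance $\Sigma$ and precision

$$\Theta=\Sigma^{-1}=S^*-L^*,\qquad S^*=K_{JJ},\qquad L^*=K_{JH}K_{HH}^{-1}K_{HJ}.$$

From $n$ independent samples we form $\hat\Theta=\big(\frac1n\sum_kJ^{(k)}J^{(k)\top}\big)^{-1}$. The nonzero eigenvalues of $L^*$ are $\lambda_1>\dots>\lambda_h>0$. Put

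$$\delta=\min_{i<j\le h}|\lambda_i-\lambda_j|,\qquad \bar\delta=\min\{\delta,\lambda_h\},$$

with $\bar\delta=\lambda_1$ if $h=1$.

Let $\Omega$ be the space of matrices supported within the support of $S^*$. Let $T=\{N:\Pi N\Pi=0\}$ be the tangent space at $L^*$. As in [3, 5], $\mu=\mu(\Omega)$ and $\xi=\xi(T)$ are the smallest constants such that

$$\|N\|_2\le\mu\|N\|_\infty\quad(N\in\Omega),\qquad\qquad\|N\|_\infty\le\xi\|N\|_2\quad(N\in T).$$

Since $\|N\|_\infty\le\|N\|_2$ for every $N$, we have $\mu\ge1$.

**Assumption C.1** (Incoherence)**.** $6\mu\le\tau\le1/(9\xi)$. In particular, $\mu\xi\le1/54$.

**Assumption C.2** (Curvature)**.** $\lambda_h\ge27\mu^2\gamma_n$.

## C.2 Sample Complexity Bound

Let $\hat u_i$ be a unit eigenvector for the $i$-th largest eigenvalue of $\hat L$, signed so that $\langle\hat u_i,u_i\rangle\ge0$.

**Theorem C.3** (Recovery of the latent directions)**.** *Let $\epsilon>0$ and $\eta=(\sqrt p+\sqrt{2\epsilon})/\sqrt n$. Suppose that $\gamma_n\ge9\|\Theta\|_2\eta$ and that Assumptions C.1 and C.2 hold. With probability at least $1-2e^{-\epsilon}$, every minimizer of (1) satisfies*

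$$\|\hat L-L^*\|_2\le\tfrac32\tau\gamma_n,\qquad\max_{i\le h}\|\hat u_i-u_i\|_2\le\frac{3\sqrt2\,\tau\gamma_n}{\bar\delta}.\tag{2}$$

*In particular, the choice $\tau\gamma_n=\|\Theta\|_2\eta/\xi$ meets the lower bound on $\gamma_n$ and gives*

$$\max_{i\le h}\|\hat u_i-u_i\|_2\le3\sqrt2\,\|\Theta\|_2\,\frac{\sqrt p+\sqrt{2\epsilon}}{\sqrt n\;\xi(T)\,\bar\delta}.\tag{3}$$

The right side of (3) is at most $\rho$ once $n\ge54\|\Theta\|_2^2(p+\epsilon)/(\xi\bar\delta\rho)^2$. The same proof lets us replace $1/\xi$ by $54\mu$, which is never larger.

**Corollary C.4.** *If also $\lambda_h>\frac32\tau\gamma_n$, then on the same event $\hat L$ has rank $h$ and $\max_{i\le h}\|\hat u_i-u_i\|_2\le6\sqrt2\,\mu\gamma_n/\bar\delta$. For $\gamma_n=9\|\Theta\|_2\eta$, this bound is $54\sqrt2\,\mu\|\Theta\|_2\eta/\bar\delta$.*

## C.3 Relation to the Original Statement

Theorem D.5 of [1] assumes the conditions of [3]. It asserts an error of $O\big(\sqrt\epsilon/(\sqrt n\,\xi\,\delta)\big)$ with probability at least $1-2e^{-\epsilon}$. We check that Theorem C.3 covers it. Nothing in this section is used to prove Theorem C.3.

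**Incoherence.** Let $\mathcal I(N)=\Sigma N\Sigma$, and let $T'$ range over tangent spaces near $T$, including $T$ itself. Section 3.4 of [3] defines three constants:

- $\alpha$ is the least gain of $\mathcal P_\Omega\mathcal I$ on $\Omega$ in $\|\cdot\|_\infty$, and of $\mathcal P_{T'}\mathcal I$ on $T'$ in $\|\cdot\|_2$.
- $\delta_{\mathcal I}$ is the greatest gain when these projections are replaced by $\mathcal P_{\Omega^\perp}$ and $\mathcal P_{T'^\perp}$.
- $\beta$ is the greatest gain of $\mathcal I$ on $\Omega$ in $\|\cdot\|_2$, and on $T'$ in $\|\cdot\|_\infty$.

It assumes $\delta_{\mathcal I}/\alpha\le1-2\nu$ for some $\nu\in(0,\frac12]$. With $\kappa=\nu\alpha/(\beta(2-\nu))$, its Proposition 3.3 requires $\mu\xi\le\kappa^2/6$ and a penalty ratio in the range $2\mu/\kappa\le\tau\le\kappa/(3\xi)$.

Testing on $N=e_1e_1^\top\in\Omega$ gives $\alpha\le\|\mathcal I(N)\|_\infty\le\|\mathcal I(N)\|_2\le\beta$. Hence $\kappa\le1/3$, and Assumption C.1 follows.

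**Curvature.** The proof in [1] invokes condition (3) of [3, Theorem 4.1]. This says $\lambda_h\ge c_0b/\xi^2$ for a constant $c_0$, where $b$ is the weight of the low-rank penalty. Here $b=\tau\gamma_n$, and

$$27\mu^2\gamma_n\le\tfrac92\mu b\le b/(12\xi).$$

So Assumption C.2 follows whenever $c_0\ge\xi/12$, and in particular whenever $c_0\ge1/648$.

The value of $c_0$ is in fact immaterial. If Assumption C.2 fails, then $\|\hat u_i-u_i\|_2\le\sqrt2<\frac92\sqrt2\,\mu b/\lambda_h$. This is the eigenvector bound in (2) up to a factor $3\mu/2$, which is below $1/(432c_0)$ when $c_0<\xi/12$.

**Rate.** Our choice of $\tau\gamma_n$ has order $\xi^{-1}\sqrt{(p+\epsilon)/n}$. This is the order of the weight in the proof of [1] when $\epsilon\ge p$, and of the weight in [3] when $\epsilon\le p$. For $h\ge2$, (3) gives the printed form

$$\max_{i\le h}\|\hat u_i-u_i\|_2\le C\,\frac{\sqrt\epsilon}{\sqrt n\,\xi(T)\,\delta},\qquad C=11\,\|\Theta\|_2\,\max\{1,\sqrt{p/\epsilon}\}\,\max\{1,\delta/\lambda_h\}.$$

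The claim is vacuous unless $\epsilon>\log2$. In that range $\sqrt{p/\epsilon}\le\sqrt{2p}$, so $C$ is bounded independently of $n$ and $\epsilon$.

The factor $\|\Theta\|_2$ is at most $4\|\Sigma\|_2/\alpha$, and the constants of [3] already depend on $\|\Sigma\|_2$ and $\alpha$. To see this, take a unit bottom eigenvector $v$ of $\Sigma$ and set $N=u_1v^\top+vu_1^\top\in T$. Then $\|N\|_2\ge1$, so $\alpha\le2\|\Sigma N\Sigma\|_2\le4\|\Sigma\|_2/\|\Theta\|_2$.

The other two factors are implicit in the proof of [1]: the theorem it cites is stated for $\epsilon=p$, and its Davis–Kahan step needs the gap between $\lambda_h$ and $0$. The next result shows that the printed $O(\cdot)$ cannot be uniform in $p$ or in $\lambda_h$.

**Proposition C.5** (Both factors are needed)**.** *Let $p\ge4\cdot10^6$, $\lambda_1=1/100$ and $0<\lambda_2\le1/200$. For all large $n$ there is a finite family of models with these eigenvalues, $h=2$, $\mu=\|\Theta\|_2=1$ and $\xi\in[0.001,0.002]$. The family satisfies the conditions of [3], with $\alpha,\beta,\nu$ bounded above and below by positive absolute constants. For any estimator, some member of the family gives, with probability at least $1/2$,*

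$$\min_\pm\|\hat u_2\pm u_2\|_2\ge\frac{\sqrt{p/n}}{32\,\lambda_2}.$$

For fixed $\epsilon$, Corollary C.4 matches this bound up to a constant.

## C.4 Proofs

Write $a=\gamma_n$ and $b=\tau\gamma_n$. The number $\phi_t(x)$ minimizes $y\mapsto\frac12(y-x)^2+t|y|$, and $|\phi_t(x)-x|\le t$. The function $F$ is strictly convex in each argument separately, with

$$\arg\min_SF(S,L)=\phi_a[\hat\Theta+L],\qquad\arg\min_LF(S,L)=\phi_b(S-\hat\Theta).\tag{4}$$

The first formula holds entry by entry. For the second, work in an eigenbasis of $S-\hat\Theta$. Deleting the off-diagonal entries of $L$ increases neither the squared loss nor $\|L\|_*$, so the problem is again scalar.

We use Weyl's inequality in this form: the $i$-th largest eigenvalues of symmetric matrices $A$ and $B$ differ by at most $\|A-B\|_2$.

**Lemma C.6** (Eigenvalue thresholding)**.** *Let $E$ be symmetric with $\|E\|_2\le b/2$, and let $L=\phi_b(L^*+E)$. Then $L\succeq0$ and*

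$$\|L-L^*\|_2\le\tfrac32b,\qquad\|L-L^*\|_\infty\le3\xi b+\|E\|_2^2/\lambda_h.$$

*Proof.* Put $M=L^*+E$ and $\Delta=L-L^*$. Since $\|L-M\|_2\le b$, we have $\|\Delta\|_2\le\frac32b$.

By Weyl's inequality, an eigenvalue $x$ of $M$ with $\phi_b(x)\ne0$ is among the top $h$ and satisfies $x>b$ and $x+b\ge\lambda_h$. For such $x$,

$$0\le\lambda_h\,\phi_b(x)\le(x+b)(x-b)\le x^2.$$

Hence $0\preceq L\preceq M^2/\lambda_h$. Since $L^*\Pi=0$, we have $M\Pi=E\Pi$, and therefore

$$0\preceq\Pi\Delta\Pi=\Pi L\Pi\preceq\Pi E^2\Pi/\lambda_h.$$

So the entries of $\Pi\Delta\Pi$ have absolute value at most $\|E\|_2^2/\lambda_h$. The remainder $\Delta-\Pi\Delta\Pi$ lies in $T$ and has spectral norm at most $2\|\Delta\|_2\le3b$. Its entries thus have absolute value at most $3\xi b$. □

### Proof of Theorem C.3

Let $W=\hat\Theta-\Theta$ and $r=3\mu a$. The two assumptions say exactly that

$$r\le b/2,\qquad3\xi b\le a/3,\qquad r^2/\lambda_h\le a/3.\tag{5}$$

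**Step 1 – Sampling error.** We first check that $\eta$ is small. From $0\preceq L^*\preceq S^*$ and $L^*\in T$,

$$\lambda_1\le\|S^*\|_2\le\mu\|\Theta+L^*\|_\infty\le\mu\|\Theta\|_2+\lambda_1/54.$$

Thus $243\mu^2\|\Theta\|_2\eta\le\lambda_h\le2\mu\|\Theta\|_2$, which gives $\eta<1/100$ and $n>p$.

Write the data matrix as $G\Sigma^{1/2}$, where $G$ is $n\times p$ with independent standard normal entries. By [14, Theorem II.13], with probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt p+t$ of $\sqrt n$. Take $t=\sqrt{2\epsilon}$. Since $W=\Theta^{1/2}\big((G^\top G/n)^{-1}-I\big)\Theta^{1/2}$, on this event

$$\|W\|_2\le\big((1-\eta)^{-2}-1\big)\|\Theta\|_2\le3\eta\|\Theta\|_2\le a/3.$$

The rest of the proof is deterministic.

**Step 2 – Every minimizer lies in a ball.** Define $E(S)=S-S^*-W$, so that $S-\hat\Theta=L^*+E(S)$. Let

$$\mathcal B=\{(S,L):\|E(S)\|_2\le r\}.$$

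As $F$ is continuous and coercive, it attains its minimum on $\mathcal B$. Let $(S,L)$ be any point where it does. The variable $L$ is unconstrained, so $L=\phi_b(L^*+E(S))$ by (4). Lemma C.6 and (5) give

$$\|L-L^*\|_2\le\tfrac32b,\qquad\|W+L-L^*\|_\infty\le\tfrac a3+\tfrac a3+\tfrac a3=a.\tag{6}$$

By (4), the unique unconstrained minimizer of $F(\cdot,L)$ is

$$S'=\phi_a\big[S^*+(W+L-L^*)\big].$$

By (6), $S'$ vanishes wherever $S^*$ does, and $\|S'-S^*\|_\infty\le2a$. Therefore

$$\|E(S')\|_2\le2\mu a+a/3<r.$$

So $(S',L)\in\mathcal B$, which forces $S=S'$. Every minimizer of $F$ on $\mathcal B$ thus has $\|E(S)\|_2<r$.

Suppose a global minimizer lay outside $\mathcal B$. The segment joining it to $(S,L)$ would contain a point with $\|E\|_2=r$. By convexity that point would also minimize $F$ on $\mathcal B$, a contradiction. Hence every global minimizer $(\hat S,\hat L)$ lies in $\mathcal B$, and (6) gives $\|\hat L-L^*\|_2\le\frac32b$.

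**Step 3 – Eigenvectors.** Let $A$ be symmetric and $i\le h$. Let $v$ be a unit eigenvector for the $i$-th largest eigenvalue $\theta$ of $A$, with $c=\langle v,u_i\rangle\ge0$. All eigenvalues of $L^*$ on $u_i^\perp$ are at distance at least $\bar\delta$ from $\lambda_i$. Together with Weyl's inequality, this gives

$$\bar\delta\sqrt{1-c^2}\le\|(L^*-\lambda_iI)v\|_2\le\|(L^*-A)v\|_2+|\theta-\lambda_i|\le2\|A-L^*\|_2.$$

Since $\|v-u_i\|_2^2=2(1-c)\le2(1-c^2)$, we obtain

$$\|v-u_i\|_2\le2\sqrt2\,\|A-L^*\|_2/\bar\delta.\tag{7}$$

Taking $A=\hat L$ proves (2). Finally, if $\tau\gamma_n=\|\Theta\|_2\eta/\xi$, then $\tau\xi\le1/9$ gives $\gamma_n\ge9\|\Theta\|_2\eta$, and (3) follows. □

### Proof of Corollary C.4

By Step 2, $\hat L=\phi_b(M)$ with $\|M-L^*\|_2\le r\le b/2$. If $\lambda_h>\frac32b$, the top $h$ eigenvalues of $M$ exceed $b$ and the others lie in $[-b,b]$. So $\hat L$ has rank $h$, and $\hat u_i$ is an eigenvector for the $i$-th largest eigenvalue of $M$. Apply (7) with $A=M$. □

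### Proof of Proposition C.5

This is a standard application of Fano's method.

**Step 1 – The family.** Split the coordinates into blocks of sizes $k,k,m$, where $k=10^6$ and $m=p-2k\ge p/2$. Let $f,g$ be the unit-norm indicators of the first two blocks. By the Varshamov–Gilbert lemma [15], $\{\pm1\}^m$ contains at least $e^{m/8}$ points at pairwise Hamming distance at least $m/4$. Scaling them by $m^{-1/2}$ gives unit vectors $z$ on the third block at pairwise distance at least $1$. For large $n$, set

$$t^2=\frac{m}{128\,n\lambda_2^2},\qquad v_z=\sqrt{1-t^2}\,g+tz,\qquad\Theta_z=I-\lambda_1ff^\top-\lambda_2v_zv_z^\top.$$

This model arises from $K_{JJ}=I$, $K_{HH}=\operatorname{diag}(2,1)$ and $K_{JH}=[\sqrt{2\lambda_1}\,f,\ \sqrt{\lambda_2}\,v_z]$.

**Step 2 – The conditions.** Clearly $\mu=\|\Theta_z\|_2=1$. By [5], $\xi$ lies between $\max_j\|(I-\Pi)e_j\|_2$ and twice that value. Here the value is $k^{-1/2}=0.001$.

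For small $t$, every absolute row sum of $\Theta_z^{-1}-I$ is at most $0.011$. So $\mathcal I$ is within $0.023$ of the identity as an operator in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Hence $0.95\le\alpha\le\beta\le1.03$ and $\delta_{\mathcal I}\le0.03$. We may take $\nu=0.4$, and then $\kappa>0.2$ and $\mu\xi<\kappa^2/6$. The sample-size and signal-strength conditions of [3] hold for large $n$.

**Step 3 – Testing.** The matrices $\Theta_z$ have equal determinants. The Kullback–Leibler divergence between two of the $n$-sample laws is therefore

$$\frac n2\operatorname{tr}\big((\Theta_{z'}-\Theta_z)\Theta_z^{-1}\big)=\frac{n\lambda_2^2}{2(1-\lambda_2)}\big(1-\langle v_z,v_{z'}\rangle^2\big)\le4n\lambda_2^2t^2=\frac m{32}.$$

Fano's inequality says that any test among $N$ laws with pairwise divergences at most $D$ has average error probability at least $1-(D+\log2)/\log N$. Here this is at least $1/2$.

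For small $t$ and $z\ne z'$, we have $\min_\pm\|v_z\pm v_{z'}\|_2\ge t$. An estimate with error below $t/2$ would thus identify $z$. So for some $z$, with probability at least $1/2$, the error is at least $t/2\ge\sqrt{p/n}/(32\lambda_2)$. □
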